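# Adapting within a Session in Low-rank Bandits with Latent Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a recommender that serves $B$ users from a catalogue of $A$ items. Each user is an unknown mixture of $C$ unknown taste classes. A class is drawn at the start of every session of $\ell$ steps and is never revealed. Gopalan, Maillard and Zaki introduced this model and competed, under spectral and gap assumptions, with the best fixed item of each user. We drop those assumptions and compete with the optimal *policy* of each user, which reacts to the ratings seen during the session. For ratings on a finite scale, our regret after $N$ sessions is
$$\tilde O\big(A^{1/3}N^{2/3}+\sqrt{BN}\big),$$
up to a factor polynomial in $C$, $\ell$ and the number of rating levels. The term involving $B$ is of the order that is unavoidable even when the classes are known. We also prove a matching lower bound: for every $\ell\ge2$ and enough classes, both terms are necessary at all horizons from $A+B$ to $A^{3\ell-2}$. For the original fixed-item benchmark, a simpler version of the algorithm attains the same upper bound in polynomial time.

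## 1 Introduction

An account on a recommendation platform is often shared by several people. The platform sees the account but not the person using it. Gopalan, Maillard and Zaki (2016) modelled this with $C$ latent taste classes common to all users. Each user has its own distribution over the classes. At the start of a short session one class is drawn from this distribution, and it produces all the ratings of that session. Neither the classes nor the distributions are known.

Their algorithm estimates the classes by tensor decomposition and then runs a linear bandit for each user. Its regret after $T$ steps is $\tilde O(C\sqrt{BT})$ plus a constant. The analysis needs mixture weights bounded away from zero, a second-moment matrix with separated nonzero eigenvalues, and a positive reward gap. The constant depends on all of these and grows at least as $A^9$.

A further limitation lies in the benchmark, which is the best single item for each user. Suppose that each class likes one item of its own, and that a user mixes the classes uniformly. The best fixed item earns $\ell/C$ in a session of length $\ell$. Trying the $C$ items in turn and keeping the first success earns at least $\ell-C+1$. So a learner with no regret against fixed items can forgo nearly all the available reward.

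We therefore ask for low regret against the best *history-dependent policy of every user*, with no assumption on the classes. There are two obstacles. First, short sessions need not identify the classes, and a policy's value depends on moments of order up to $\ell$. For a single user, the best bound we know of is exponential in $\min(C,\ell)$ (Kwon et al., 2022). Second, as we show, the problem requires deliberately poor recommendations. Making them separately for each user would give regret of order $(AB)^{1/3}N^{2/3}$.

**Contributions and summary of results.** Our main result (Theorem 3) is an algorithm with regret of order $A^{1/3}N^{2/3}+\sqrt{BN}$ over $N$ sessions, with polynomial dependence on $C$ and $\ell$. It allows arbitrary classes, mixtures and arrival frequencies. *The cost of forced exploration is paid once for the whole population, and our bound on it does not grow with $B$.* Theorem 4 shows that the exponents of $A$, $B$ and $N$ cannot be improved.

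The algorithm rests on two results, each using a number of exploratory sessions of order $A/\varepsilon^2$.

- Theorem 1 expresses the values of *all* policies, to accuracy $\varepsilon$, as known linear combinations of order $A$ observable statistics. It does not recover the classes.
- Theorem 2 compresses these statistics to $O(C\log(2CN))$ features shared by all users. It measures a few pilot users accurately and many pilot users coarsely.

Theorem 2 also applies to the fixed-item benchmark. There it gives a polynomial-time algorithm that attains the rate $\sqrt{BN}$ of Gopalan et al. whenever $N\le B^3/A^2$, without their spectral and gap assumptions (Corollary 1).

## 2 Setup and notation

Ratings lie in a set $\mathcal Y\subset[0,1]$ of size $Z$. A *profile* $x$ assigns to each item $a\in[A]=\{1,\dots,A\}$ a distribution $x(\cdot|a)$ on $\mathcal Y$. The classes have profiles $x_1,\dots,x_C$, and user $b\in[B]$ has a distribution $v_b$ on $[C]$.

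In session $n$, a user $b_n$ is drawn independently from a distribution $\beta$ and revealed. A hidden class $c_n\sim v_{b_n}$ is then drawn. The learner recommends $\ell$ items one after another, with repetitions allowed. Each time it recommends $a$, it sees an independent rating from $x_{c_n}(\cdot|a)$. It knows only $A,B,C,\ell,\mathcal Y$ and $N$.

For a function $f$ on profiles, write
$$P_bf=\sum_c v_{b,c}f(x_c),\qquad Pf=\sum_b\beta_bP_bf=\sum_c w_cf(x_c).$$
For any finite mixture $Q$ of profiles, $Qf$ is the mean of $f$ and $\|f\|_Q^2=Q(f^2)$.

**Policies and regret.** A *step* is a pair $z=(a,y)\in[A]\times\mathcal Y$. A *history* $h=(z_1,\dots,z_j)$ has likelihood $p_h(x)=\prod_i x(y_i|a_i)$. A *policy of length $j$* maps each history shorter than $j$ to an item. We write $H(\pi)$ for the $Z^j$ complete histories consistent with $\pi$, so that $\sum_{h\in H(\pi)}p_h=1$. Policies have length $\ell$ unless stated otherwise.

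Let $\bar y(h)$ be the average rating in $h$, and let $V_\pi=\sum_{h\in H(\pi)}\bar y(h)\,p_h$. Any learner can be viewed as choosing a possibly random policy $\pi_n$ after seeing $b_n$. Its regret is
$$\mathcal R_N=\ell\sum_{n=1}^N\Big(\max_\pi P_{b_n}V_\pi-P_{b_n}V_{\pi_n}\Big).$$

**Probes.** A *probe of length $j$* is a function $f=\sum_{h\in H(\pi)}g(h)p_h$, where $\pi$ has length $j$ and $|g|\le1$. Let $\mathcal F_j$ be the set of these functions. We use three facts.

1. We have $|f|\le1$. If $j\le\ell$, we can *run* $f$ by following $\pi$ and recording $g(h)$. This is unbiased for $P_bf$ on user $b$, and for $Pf$ if identities are ignored.
2. If $f\in\mathcal F_i$ and $f'\in\mathcal F_j$, then $ff'\in\mathcal F_{i+j}$: run one after the other.
3. Every $f\in\mathcal F_j$ with $j\ge1$ equals $\sum_y p_{(a,y)}f_y$ for some item $a$ and some $f_y\in\mathcal F_{j-1}$.

**Conventions.** Put $L=\lceil c_0\log(2ABCZ\ell N)\rceil$ for a large absolute constant $c_0$. We write $X\lesssim Y$ if $X\le(CZ\ell L)^\kappa\,Y$ for an *absolute* constant $\kappa$. Let $k=C+1$, and let $d$ be the least positive integer with $2^d>(2dN)^C$. Then $d=O(C\log(2CN))$.

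We say that a probe $f$ is *$\varepsilon$-spanned* by a set $E$ of probes if some $\lambda\in[-1,1]^E$ satisfies $|f(x_c)-\sum_{s\in E}\lambda_ss(x_c)|\le\varepsilon$ for all $c$. The following two lemmas are elementary. All proofs are in the appendices.

**Lemma 1.** *Let $\varepsilon\ge1/N$. A sequence of probes in which none is $\varepsilon$-spanned by its predecessors has fewer than $d$ terms.*

**Lemma 2.** *Let $K$ be a compact subset of a Euclidean space, and let $1\le n\le\dim\operatorname{span}K$. Choose $s_1,\dots,s_n\in K$ with maximal Gram determinant. Then every $f\in K$ equals $\sum_i\lambda_is_i+e$, where $e$ is orthogonal to all $s_i$, $|\lambda_i|\le1$, and*
$$\|e\|\le\min_i\operatorname{dist}\big(s_i,\operatorname{span}\{s_j:j\ne i\}\big).$$

For $n=\dim\operatorname{span}K$ we have $e=0$, and the $s_i$ form a *barycentric spanner* (Awerbuch and Kleinberg, 2008).

## 3 Linearizing policy values: The Linearize subroutine

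This section pools all users and ignores their identities. When $\ell=1$, every $V_\pi$ is already a known combination of the probes $p_z$, and we return these. Assume now that $\ell\ge2$, and put $m=\lfloor\ell/2\rfloor$. The inner product $P(ff')$ of two probes in $\mathcal F_m$ can be sampled within one session.

**Core steps.** We first find a set $E$ of fewer than $d$ steps, and combinations $p_z^\circ=\sum_{e\in E}\lambda_{z,e}p_e$ with $|\lambda_{z,e}|\le1$, that approximate every $p_z$. Call a mixture $Q$ *compatible* if
$$\|p_z-p_z^\circ\|_Q^2\le4d^2\varepsilon\qquad\text{for every step }z.\tag{1}$$
An average of compatible mixtures is compatible.

**Sketch of a candidate mixture.** Let $Q$ be a finite mixture with any number of components. Set $S_0=\{1\}$. For $1\le j\le m$, let $S_j\subset\mathcal F_j$ be given by Lemma 2 in $L^2(Q)$, with $n=\min\{k,\dim\operatorname{span}\mathcal F_j\}$.

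For $f\in\mathcal F_j$, let $\Pi_jf=\sum_{s\in S_j}\lambda_s(f)\,s$ be its orthogonal projection in $L^2(Q)$. We regard this sum as a function on all profiles. The coefficients are linear in $f$ and bounded by $1$. Define
$$\Phi(Q)=\bigcup_{j\le m}S_j\ \cup\ \{p_es:e\in E,\ s\in S_j,\ j<m\},$$
$$\eta(Q)=\max_{\phi,\phi'\in\Phi(Q)}|P(\phi\phi')-Q(\phi\phi')|,\qquad D(x)=\max_{j\le m}\,\max_{f\in\mathcal F_j}|f(x)-\Pi_jf(x)|.$$
The set $\Phi(Q)$ has at most $\ell kd$ elements, however large $A$ is. Agreement on their products already certifies the sketch for every probe.

**Lemma 3.** *If $P$ and $Q$ are compatible, then $P(D^2)\le49\,C(mZkd)^2\,(\eta(Q)+\varepsilon)$.*

**Second-order correction.** The sketch has error of order $\sqrt\varepsilon$ and covers only half a session. A single correction repairs both defects.

For $|h|\le m$, put $\hat p_h=\Pi_{|h|}p_h$. For $m<|h|\le2m$, split $h=h'h''$ with $|h'|=m$ and put $\hat p_h=\hat p_{h'}\hat p_{h''}$. For $m<j\le2m$, let $S_j$ list the products $ss'$ with $s\in S_m$ and $s'\in S_{j-m}$. For a history of length $\ell$, define
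$$\tilde p_h=\sum_{i=1}^{\ell}\hat p_{h_{<i}}\,p_{z_i}\,\hat p_{h_{>i}}-\sum_{i=2}^{\ell}\hat p_{h_{<i}}\,\hat p_{h_{\ge i}},\qquad \tilde V_\pi=\sum_{h\in H(\pi)}\bar y(h)\,\tilde p_h.\tag{2}$$
Here $h_{<i}=(z_1,\dots,z_{i-1})$, and the other subscripts are read likewise. Every history under a hat has length at most $\ell-1\le2m$.

**Lemma 4.** *There is a list $\mathcal T$ of at most $2\ell k^4AZ$ probes, determined by $Q$, such that every policy satisfies $\tilde V_\pi=\sum_{t\in\mathcal T}\psi_t(\pi)\,t$ with $\|\psi(\pi)\|_1\le2\ell k^4Z$. Moreover, for every profile $x$,*
$$\max_\pi|V_\pi(x)-\tilde V_\pi(x)|\le8\ell k^2D(x)^2.$$

**Finding the candidate.** Let $M=2(\ell+1)\max(C,Z)N^2$. Let $\Theta_0$ consist of the mixtures of $C$ profiles in which the weight vector and all rating distributions are proportional to vectors with entries in $[M+1]$. Then $\log|\Theta_0|\le C(AZ+1)\log(M+1)\lesssim A$.

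**Algorithm 1: Linearize$(\varepsilon)$**

1. Start with $E=\emptyset$ and repeat the following.
   - For all steps $z$ and all $z'\in E\cup\{z\}$, estimate $P(p_zp_{z'})$ from $\lceil L/\varepsilon^2\rceil$ sessions.
   - Choose $\lambda_z\in[-1,1]^E$ to minimize the plug-in estimate of $\|p_z-\sum_e\lambda_{z,e}p_e\|_P^2$.
   - If some minimum exceeds $2d^2\varepsilon$ and $|E|<d-1$, add one such $z$ to $E$. Otherwise go to step 2.
2. Put a uniform prior on the compatible members of $\Theta_0$, or on $\Theta_0$ if there are none.
3. For $n=1,\dots,n_1=\lceil(1+\log|\Theta_0|)/\varepsilon^2\rceil$, let $Q_n$ be the posterior average of the mixtures. Draw $\phi,\phi'$ independently and uniformly from $\Phi(Q_n)$. Run $\phi\phi'$ and update the posterior with the observed history.
4. Take $Q=Q_n$ for a uniformly random $n\in[n_1]$, and return $(\mathcal T,\psi)$ from Lemma 4.

**Theorem 1 (Linearization of all policy values).** *Let $1/N\le\varepsilon\le1$. Algorithm 1 uses $\lesssim A/\varepsilon^2$ sessions. Its output always satisfies $|\mathcal T|\lesssim A$ and $\max_\pi\|\psi(\pi)\|_1\lesssim1$. Furthermore,*
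$$\mathbb E\,P\Big(\max_\pi|V_\pi-\tilde V_\pi|\Big)\lesssim\varepsilon.$$

## 4 Sharing features across users: pilots and robust elimination

After linearization, each user still has order $A$ unknowns $P_bt$. These form a matrix of rank at most $C$, so we look for a few columns that predict the others.

The difficulty is that some directions may be visible only on a small part of the population. A group of users of total frequency $\alpha$ takes about $1/\alpha$ draws to find. However, an error of $\varepsilon/\alpha$ on that group is tolerable, so each of its members needs only about $\alpha^2/\varepsilon^2$ sessions. We use all dyadic values of $\alpha$.

**Algorithm 2: Pilots$(\mathcal T,\varepsilon)$, for $\varepsilon$ a power of $1/2$**

Start with an empty set $E\subset\mathcal T$ and repeat the following round.

1. For each $\alpha\in\{1,\frac12,\dots,\varepsilon\}$, put $\sigma=\varepsilon/\alpha$, $J=|\mathcal T|dL/\alpha$ and $\tau=dL/\sigma^2$.
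   - Record the users of the next $J$ sessions, and allot $dL/\alpha$ of these draws to each $t\in\mathcal T$.
   - A draw of user $b$ allotted to $t$ creates a *job*: run each probe of $E\cup\{t\}$ on user $b$ for $L/\sigma^2$ sessions, and record the averages $\hat P_b$.
   - During the next $4\tau(J+LB/\alpha)$ sessions, work on a job whenever the arriving user has one. Then discard unfinished jobs.
2. Say that $t$ *passes* if some $\lambda_t\in[-1,1]^E$ satisfies $|\hat P_bt-\sum_s\lambda_{t,s}\hat P_bs|\le2d\sigma$ for every finished job of $t$ in this round, each with its own $\sigma$. Otherwise set $\lambda_t=0$.
3. If some $t$ does not pass and $|E|<d-1$, add one such $t$ to $E$. Otherwise return $E$ and $(\lambda_t)_{t\in\mathcal T}$.

A session in which no job is worked on is called *free*. The learner may recommend anything in it.

**Theorem 2 (Shared features).** *Let $|\mathcal T|\lesssim A$ and $1/N\le\varepsilon\le1$. Algorithm 2 lasts $\lesssim(A+B)/\varepsilon^2$ sessions, and all but $\lesssim A/\varepsilon^2$ of them are free. The residuals $e_t=t-\sum_{s\in E}\lambda_{t,s}s$ satisfy*
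$$\mathbb E\sum_b\beta_b\max_{t\in\mathcal T}|P_be_t|\lesssim\varepsilon.$$

**Features of a policy.** Run both subroutines at accuracy $\varepsilon$. For $s\in E$, set $\varphi_s(\pi)=\sum_t\psi_t(\pi)\lambda_{t,s}$ and $\theta_{b,s}=P_bs$. Then
$$P_bV_\pi-\langle\varphi(\pi),\theta_b\rangle=P_b(V_\pi-\tilde V_\pi)+\sum_t\psi_t(\pi)P_be_t.$$
By Theorems 1 and 2,
$$\zeta_b:=\max_\pi|P_bV_\pi-\langle\varphi(\pi),\theta_b\rangle|\qquad\text{satisfies}\qquad\mathbb E\sum_b\beta_b\zeta_b\lesssim\varepsilon.\tag{3}$$
We append a coordinate $1$ to $\varphi$ and a coordinate $0$ to $\theta_b$, so that no feature vector vanishes. Each user now faces a linear bandit in dimension at most $d$, whose arms are policies and whose misspecification $\zeta_b$ is unknown.

**Elimination with inexact features.** We use a variant of the phased elimination of Lattimore, Szepesvári and Weisz (2020). All policies start active. Phase $i=1,2,\dots$ proceeds as follows.

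1. Choose between $1$ and $d$ active policies whose features express all active features with coefficients in $[-2,2]$. Lemma 2 provides such a choice.
2. Play each chosen policy for $L4^i$ sessions of the user. Estimate every active policy's value by the corresponding combination of the average ratings.
3. Keep the policies whose estimate is within $4d\,2^{-i}$ of the largest.

**Lemma 5.** *Fix a user $b$ and the features. With probability at least $1-1/(BN)$, for all $n\le N$, the first $n$ sessions of elimination incur regret at most $\ell\,(16dL\sqrt{dn}+6dL\zeta_bn)$.*

## 5 Assembling the pieces: Session-adaptive recommendation algorithm

Pilot users take time to return, and the other users must be served well in the meantime. We therefore refine the features in epochs.

**Algorithm 3: Per-user elimination with shared exploration**

1. Put $\varepsilon_\star=\max\{(A/N)^{1/3},\sqrt{B/N}\}$. If $\varepsilon_\star>1/2$, play arbitrarily. Otherwise let $I=\lfloor\log_2(1/\varepsilon_\star)\rfloor$.
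2. In epoch $i=1,\dots,I$, run Algorithms 1 and 2 at accuracy $\varepsilon_i=2^{-i}$. Give each free session to an elimination instance of the arriving user. These instances are started afresh with the features from epoch $i-1$. In epoch $1$, play arbitrarily in free sessions.
3. In all remaining sessions, run fresh elimination instances with the features from epoch $I$.

**Main analytical results: Matching regret bounds**

**Theorem 3 (Regret of Algorithm 3).** *For all profiles $x_1,\dots,x_C$, all mixtures $v_1,\dots,v_B$ and every arrival distribution $\beta$,*
$$\mathbb E\,\mathcal R_N\lesssim A^{1/3}N^{2/3}+\sqrt{BN}.$$

**Theorem 4 (Lower bound).** *Let $\ell\ge2$, $C\ge4^\ell$ and $\mathcal Y=\{0,\frac12,1\}$. There is $c_\ell>0$, depending only on $\ell$, with the following property. For all $A\ge2$ and $B,N\ge1$, every learner has an instance on which*
$$\mathbb E\,\mathcal R_N\ge c_\ell\min\Big\{N,\ \sqrt{BN}+\min\big(A^{1/3}N^{2/3},\sqrt{A^\ell N}\big)\Big\}.$$

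For fixed $\ell$, $C$ and $\mathcal Y$ as in Theorem 4, the minimax regret is therefore
$$\tilde\Theta\Big(\min\big\{N,\ A^{1/3}N^{2/3}+\sqrt{BN}\big\}\Big)\qquad\text{whenever }N\le\max\{A^{3\ell-2},\,B^3/A^2\}.$$

**Corollary 1 (The fixed-item benchmark).** *Restrict the maximum in $\mathcal R_N$ to policies that repeat one item, and allow arbitrary rating distributions on $[0,1]$. An algorithm with running time polynomial in $A,B,C,\ell,N$ satisfies the bound of Theorem 3, with no dependence on $Z$.*

**Discussion.** (1) With known classes, the minimax regret is still of order $\sqrt{BN}$ for $N\ge B$. The upper bound is Lemma 5 with exact features, and the lower bound is in Appendix E.1. So not knowing the classes adds a term that does not involve $B$.

(2) The exponent $2/3$ reflects a conflict between earning and learning. In our hard instances, useful items can be detected quickly by recommending them twice, but good policies never do so. Without repeats, the learner must find one combination among order $A^\ell$. Taking $\ell$ large in Theorem 4 rules out every bound $f(C,\ell)\,(AB)^{\kappa}N^{\rho}$ with absolute $\kappa$ and $\rho<2/3$.

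(3) The same components bound the sample complexity. Run one epoch at accuracy $\varepsilon$, followed by $N=B/\varepsilon^2$ sessions of elimination. Output the policies in force at a uniformly random one of those sessions. By (3) and Lemma 5, their expected suboptimality, averaged over $\beta$, is $\lesssim\varepsilon$. The total number of sessions is $\lesssim(A+B)/\varepsilon^2$.

(4) The polynomial hidden in $\lesssim$ is large, and we have not optimized it. Algorithm 3 is not computationally efficient, since it enumerates mixtures and policies. The lower bound needs three rating levels and $C\ge4^\ell$. Beyond the stated range of $N$, our two bounds do not match.

**Related work.** The model is due to Gopalan et al. (2016). So is the plan of learning features from pooled within-session moments and passing them to a robust linear bandit for each user. The models of Maillard and Mannor (2014) and Gentile et al. (2014) give each user a single class, in which case the two benchmarks coincide. In that case Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026) obtain regret of order $\sqrt{(A+B)T}$, the last with optimal dependence on $C$ up to logarithms.

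For general rank-$C$ rewards and the fixed-item benchmark, Lee et al. (2023) obtain regret of order $(A+B)^{1/(3C+2)}T^{(3C+1)/(3C+2)}$. Jedra et al. (2024) obtain $(A+B)^{3/4}\sqrt T$ for incoherent, well-conditioned matrices and nearly uniform arrivals. Corollary 1 improves on the former and does not need the conditions of the latter. Sampling at several accuracy levels appears in Lee et al. (2023) and Lu and Zhang (2026). Algorithm 2 carries that idea from clusters to subspaces.

The closest work on the adaptive benchmark is Kwon et al. (2022), whose episodic latent bandit is our case $B=1$. They learn a near-optimal policy from $\mathrm{poly}(A)+\mathrm{poly}(C,\ell)^{\min(C,\ell)}$ sessions. The reduction to a few core item–rating pairs is theirs. When the class also governs state transitions, exponential dependence on $C$ is necessary (Kwon et al., 2021). Chen et al. (2023) found a $T^{2/3}$ regret barrier in revealing POMDPs, also caused by costly informative actions.

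Several of our tools have earlier versions. Representing histories through a few tests is familiar from spectral learning (Hsu et al., 2012), and Diakonikolas and Kane (2024) compress high-order moments recursively. The posterior argument is the standard redundancy bound (Yang and Barron, 1999). Choosing experiments from an online estimate follows Foster et al. (2021). Formula (2) is a correction in the spirit of doubly robust estimation (Robins et al., 1994).

## 6 Conclusion & Directions

A recommender can learn to adapt to the hidden class within each session, for all users at once and without spectral or separation assumptions. Learning the classes costs order $A^{1/3}N^{2/3}$, learning the users costs order $\sqrt{BN}$, and neither cost can be avoided.

Three questions remain. What is the optimal dependence on $C$ and $\ell$? Does the lower bound hold for binary ratings? Is the rate $\sqrt{(A^\ell+B)N}$ attainable at very long horizons?

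## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Suppose the sequence has at least $d$ terms, and identify each of the first $d$ with its vector of values on the $C$ classes. The $2^d$ subset sums lie in $[-d,d]^C$, which is covered by $(2dN)^C<2^d$ cubes of side $1/N$. Hence two different subsets have sums within $\varepsilon$ in every coordinate. The last probe in their symmetric difference is then $\varepsilon$-spanned by its predecessors, with coefficients in $\{0,\pm1\}$. This is a contradiction. ∎

**Proof of Lemma 2.** Let $h_i>0$ be the distance from $s_i$ to the span of the other chosen vectors. Replacing $s_i$ by $f$ multiplies the Gram determinant by $\lambda_i^2+\|e\|^2/h_i^2$. By maximality this factor is at most $1$ for every $i$. ∎

## Appendix B. Proof of Theorem 1

From here on, "with high probability" refers to excluding a union of events, each of probability at most $2e^{-L/2}$, whose number is polynomial in $A,B,C,Z,\ell,N,L$. We take $c_0$ large enough that each such union has probability at most $1/(BN)$.

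### B.1 Proof of Lemma 3

Write $\eta=\eta(Q)$ and $\delta=\sqrt{\eta+\varepsilon}$. If $g$ is a combination of members of $\Phi(Q)$ whose coefficients have $\ell_1$ norm at most $\Lambda$, then
$$\big|\,\|g\|_P^2-\|g\|_Q^2\,\big|\le\Lambda^2\eta.\tag{4}$$

*The sketch is accurate under $Q$.* We claim that
$$\|f-\Pi_jf\|_Q\le k\delta\qquad(f\in\mathcal F_j,\ j\le m).\tag{5}$$
If $|S_j|<k$, then $S_j$ spans $\mathcal F_j$ in $L^2(Q)$ and the left side is zero. Otherwise $S_j$ has $C+1$ members. Some combination $g=\sum_s\alpha_ss$ with $\max_s|\alpha_s|=1$ therefore vanishes at all $C$ true profiles. By (4), $\|g\|_Q\le k\delta$. Thus one member of $S_j$ is within $k\delta$ of the span of the others, and Lemma 2 gives (5).

*One-step residuals are small under $P$.* For $1\le j\le m$ and $f=\sum_yp_{(a,y)}f_y\in\mathcal F_j$, put
$$\rho_f=\sum_yp_{(a,y)}\,\Pi_{j-1}f_y-\Pi_jf.$$
At every profile,
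$$f-\Pi_jf=\sum_yp_{(a,y)}\,(f_y-\Pi_{j-1}f_y)+\rho_f.\tag{6}$$
By (5) and (6), $\|\rho_f\|_Q\le(Z+1)k\delta$.

Obtain $\rho_f^\circ$ from $\rho_f$ by replacing each $p_{(a,y)}$ with $p^\circ_{(a,y)}$. Since $|\Pi_{j-1}f_y|\le k$ everywhere, (1) bounds the norm of $\rho_f-\rho_f^\circ$ by $2Zkd\delta$ under both $P$ and $Q$. Also, $\rho^\circ_f$ is a combination of members of $\Phi(Q)$ with coefficient norm at most $Z(d-1)k+k\le Zkd$. Using (4),
$$\|\rho_f\|_P\le\|\rho_f^\circ\|_Q+3Zkd\delta\le\|\rho_f\|_Q+5Zkd\delta\le7Zkd\delta.$$

*Errors add over the steps.* The last bound gives $\sqrt{w_c}\,|\rho_f(x_c)|\le7Zkd\delta$ for every $c$ and $f$. The weights $p_{(a,y)}(x_c)$ in (6) are nonnegative and sum to one, and $\Pi_0$ is exact. Induction on $j$ therefore yields
$$\sqrt{w_c}\,\max_{f\in\mathcal F_j}|f(x_c)-\Pi_jf(x_c)|\le7jZkd\delta.$$
Take the maximum over $j\le m$, square, and sum over $c$. ∎

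### B.2 Proof of Lemma 4

Let $\|\hat p_h\|_1$ denote the $\ell_1$ norm of the coefficients of $\hat p_h$ on the list $S_{|h|}$. Fix a profile $x$, at which all functions below are evaluated. We claim that every policy $\pi$ of length $j\le2m$ satisfies
$$\sum_{h\in H(\pi)}\|\hat p_h\|_1\le k^2,\qquad\sum_{h\in H(\pi)}|p_h-\hat p_h|\le2kD.\tag{7}$$

First let $j\le m$. Every signed sum $\sum_h\pm p_h$ belongs to $\mathcal F_j$. Choosing the signs of $\lambda_s(p_h)$ shows that $\sum_h|\lambda_s(p_h)|\le1$ for each $s$, so the first sum is at most $k$. Choosing the signs of $p_h(x)-\hat p_h(x)$ shows that the second sum is at most $D$.

Now let $j>m$. For a fixed prefix $h'$, the suffixes $h''$ are the complete histories of a continuation policy. This gives the bound $k^2$ on the first sum. The identity
$$p_h-\hat p_h=(p_{h'}-\hat p_{h'})\,p_{h''}+\hat p_{h'}\,(p_{h''}-\hat p_{h''})$$
bounds the second sum by $D+kD$. This proves (7).

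Let $\mathcal T$ list the following products:

- $s\,p_z\,s'$, for $1\le i\le\ell$, $s\in S_{i-1}$, $s'\in S_{\ell-i}$ and every step $z$;
- $s\,s'$, for $2\le i\le\ell$, $s\in S_{i-1}$ and $s'\in S_{\ell-i+1}$.

Each is a probe of length $\ell$, and there are at most $\ell k^4(AZ+1)$ of them. Expanding (2) and applying (7) to suffixes and then prefixes gives $\|\psi(\pi)\|_1\le\ell k^4(Z+1)$.

For the error bound, put $\Delta_i=p_{z_i}\hat p_{h_{>i}}-\hat p_{h_{\ge i}}$ for $2\le i\le\ell$. By telescoping and by (2), respectively,
$$\sum_{i=2}^\ell p_{h_{<i}}\Delta_i=p_h-p_{z_1}\hat p_{h_{>1}},\qquad\sum_{i=2}^\ell\hat p_{h_{<i}}\Delta_i=\tilde p_h-p_{z_1}\hat p_{h_{>1}}.$$
Subtracting gives
$$p_h-\tilde p_h=\sum_{i=2}^\ell\big(p_{h_{<i}}-\hat p_{h_{<i}}\big)\,\Delta_i.$$
Now $|\Delta_i|\le p_{z_i}|\hat p_{h_{>i}}-p_{h_{>i}}|+|p_{h_{\ge i}}-\hat p_{h_{\ge i}}|$. For a fixed prefix $h_{<i}$, (7) bounds the sum of $|\Delta_i|$ over its continuations by $4kD$. Summing over prefixes with (7), and then over $i$, gives
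$$\sum_{h\in H(\pi)}|p_h-\tilde p_h|\le8\ell k^2D^2.$$
The claim follows because $0\le\bar y\le1$. ∎

### B.3 Completing the proof of Theorem 1

The number of sessions and the size of the output follow from the algorithm and Lemma 4.

By Hoeffding's inequality, all estimates in step 1 are within $\varepsilon$ of their means with high probability. Outside this event the error in the theorem is at most $1+2\ell k^4Z$, which contributes $\lesssim1/N\le\varepsilon$. Condition from now on on an outcome of step 1 in this event.

*Core steps.* Every plug-in estimate of a squared norm has error at most $(1+|E|)^2\varepsilon\le d^2\varepsilon$. If $p_z$ is $\varepsilon$-spanned by $\{p_e:e\in E\}$, its minimum is at most $\varepsilon^2+d^2\varepsilon\le2d^2\varepsilon$. By Lemma 1, the loop therefore ends with all minima at most $2d^2\varepsilon$. Hence $\|p_z-p_z^\circ\|_P^2\le3d^2\varepsilon$ for all $z$, and $P$ is compatible.

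*The prior contains a good mixture.* Replace each probability vector $q$ defining $P$ by the normalization of $(\lfloor Mq_i\rfloor+1)_i$. Each entry is then at least $1-\max(C,Z)/M$ times its old value. The resulting $P^\circ\in\Theta_0$ satisfies
$$P^\circ p_h\ge\Big(1-\frac1{2N^2}\Big)Pp_h\qquad(|h|\le\ell).$$
So under every policy, the two laws of the history are within $1/(2N^2)$ in total variation. Consequently $|P^\circ f-Pf|\le\varepsilon$ for every probe of length at most $\ell$. Expanding the square in (1) shows that $P^\circ$ is compatible. The prior is thus supported on compatible mixtures, and every $Q_n$ is compatible.

*The posterior average passes its own tests.* Let $h_n$ be the $n$th history observed in step 3. By Bayes' rule, $\prod_nQ_np_{h_n}$ is the prior average of the likelihoods. Keeping only the term of $P^\circ$ gives
$$\prod_nQ_np_{h_n}\ge|\Theta_0|^{-1}e^{-n_1/N^2}\prod_nPp_{h_n}.$$
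Let $\mathrm{KL}_n$ be the relative entropy of the law of the history under $P$ with respect to its law under $Q_n$, for the policy run in session $n$. Taking logarithms and expectations,
$$\sum_n\mathbb E\,\mathrm{KL}_n\le\log|\Theta_0|+n_1/N^2\le2n_1\varepsilon^2.$$
A pair attaining $\eta(Q_n)$ is selected with probability at least $(\ell kd)^{-2}$. When it is, Pinsker's inequality gives $\eta(Q_n)^2\le2\,\mathrm{KL}_n$. Hence $\mathbb E\,\eta(Q)^2\le4(\ell kd)^2\varepsilon^2$, and so $\mathbb E\,\eta(Q)\le2\ell kd\,\varepsilon$.

Lemmas 3 and 4 now bound the conditional expected error by
$$8\ell k^2\cdot49\,C(mZkd)^2\,(2\ell kd+1)\,\varepsilon\lesssim\varepsilon.\qquad∎$$

## Appendix C. Proofs of Theorem 2 and Lemma 5

### C.1 Proof of Theorem 2

Write $\varepsilon=2^{-i}$. There are at most $d$ rounds, each with $i+1\le L$ scales. A job takes at most $\tau$ sessions, and at scale $\alpha$,
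$$J\le J\tau=|\mathcal T|d^2L^2\alpha/\varepsilon^2,\qquad\tau LB/\alpha=dL^2B\alpha/\varepsilon^2.$$
This gives both bounds on the number of sessions.

Call $b$ *frequent* at scale $\alpha$ if $\beta_b\ge\alpha/B$. The other users have total mass at most $\alpha$. With high probability, the following hold in every round and at every scale.

**(a) All averages of finished jobs are within $\sigma$ of their means.** This is Hoeffding's inequality. Whether a job finishes depends on the arrivals and not on its ratings.

**(b) All jobs of frequent users finish.** A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X>2\mu+L)\le e^{-L}$ and $\Pr(X<\mu/2-L)\le e^{-L}$. So a frequent user receives at most $2\beta_bJ+L$ jobs. Its number of visits during the working period is at least
$$2\tau(\beta_bJ+L)-L\ge\tau(2\beta_bJ+L).$$

**(c) Large sets of badly fitted users are hit.** Let $G=(\varepsilon\mathbb Z\cap[-1,1])^E$, so that $|G|\le(3N)^d$. For $t\in\mathcal T$ and $\lambda\in G$, let $U(t,\lambda)$ be the set of frequent users with $|P_bt-\sum_s\lambda_sP_bs|>4d\sigma$. The claim is that if $\beta(U(t,\lambda))>\alpha$, then one of the draws allotted to $t$ lies in $U(t,\lambda)$. These sets are fixed before the draws. For each $t$, the failure probability is therefore at most $(3N)^de^{-dL}\le e^{-L/2}$.

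Assume (a)–(c). By (a), an empirical residual differs from the true one by at most $d\sigma$. Since $\varepsilon\le\sigma$, every probe that is $\varepsilon$-spanned by $E$ passes. By Lemma 1, all probes pass in the last round.

Fix $t$ and a scale of that round. Every finished job of $t$ has $|P_be_t|\le3d\sigma$. Rounding $\lambda_t$ to the nearest $\lambda\in G$ changes each residual by at most $d\varepsilon\le d\sigma$. By (b), no draw allotted to $t$ lies in $U(t,\lambda)$. By (c), this set has mass at most $\alpha$. Undoing the rounding and adding the infrequent users gives
$$\beta\{b:|P_be_t|>5d\varepsilon/\alpha\}\le2\alpha\qquad(\alpha=1,\tfrac12,\dots,\varepsilon).$$
Since $|P_be_t|\le d$ always, summing over the dyadic ranges yields
$$\sum_b\beta_b|P_be_t|\le5d\varepsilon+\sum_{j=0}^{i-1}10d\varepsilon2^j\cdot2^{1-j}\le20dL\varepsilon.$$

It remains to move the maximum over $t$ inside the average. The vectors $(e_t(x_c))_{c\in[C]}$ have a barycentric spanner indexed by a set $\mathcal T_0$ of at most $C$ probes. So for every user, $\max_t|P_be_t|\le\sum_{t\in\mathcal T_0}|P_be_t|$. Therefore
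$$\sum_b\beta_b\max_t|P_be_t|\le20CdL\varepsilon.$$
The failure event adds at most $d/N\le d\varepsilon$ to the expectation. ∎

### C.2 Proof of Lemma 5

At most $L$ phases start within $N$ sessions. With high probability, every average in phase $i$ is within $2^{-i}$ of its mean. Every active policy's estimate then has error at most
$$2d\,2^{-i}+(2d+1)\zeta_b\le2d\,2^{-i}+3d\zeta_b.$$

Suppose a best active policy is eliminated. Then the largest estimate exceeds its estimate by more than $4d\,2^{-i}$. The policy with the largest estimate survives, and its value is at most $6d\zeta_b$ lower. Thus the best active value drops by at most $6d\zeta_b$ per phase.

Every survivor of phase $i$ is also within $8d\,2^{-i}+6d\zeta_b$ of the best value active in that phase. It follows that each policy played in phase $i$ has gap at most $16d\,2^{-i}+6d\zeta_b(i-1)$. This is trivially true for $i=1$.

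If phase $i$ contains $n_i\le dL4^i$ of the first $n$ sessions, then $n_i2^{-i}\le\sqrt{dLn_i}$. Summing over the phases with the Cauchy–Schwarz inequality, and multiplying by $\ell$, gives the bound. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** If $\varepsilon_\star>1/2$, the trivial bound $\ell N$ suffices. Otherwise $A,B\le N$ and $1/N\le\varepsilon_\star\le\varepsilon_I<2\varepsilon_\star$. For the analysis, let the algorithm continue past session $N$, so that all features are defined.

*Sessions that are not free.* By Theorems 1 and 2, their number is
$$\lesssim\sum_{i\le I}A/\varepsilon_i^2\lesssim A/\varepsilon_\star^2\le A^{1/3}N^{2/3},$$
and each costs at most $\ell$.

*Free sessions of epoch $i\le I$.* At most $N_i$ sessions of this epoch fall within the horizon, for a deterministic $N_i\le N$ with $N_i\lesssim(A+B)/\varepsilon_i^2$. Let $n_b$ count the free ones among them that belong to user $b$.

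For $i\ge2$, the misspecifications $\zeta_b$ are determined when the epoch starts. Given the past at that time, $n_b$ has mean at most $\beta_bN_i$. Also $\sum_b\sqrt{n_b}\le\sqrt{BN}$. Whether a session is free is decided before its class is drawn, so Lemma 5 applies to each user. Its failure events cost at most $\ell$ in total, in expectation. Together with (3), the expected regret of these sessions is
$$\lesssim\sqrt{BN}+\varepsilon_{i-1}N_i\lesssim\sqrt{BN}+\sqrt{(A+B)N}.$$
The last step uses $N_i\le\sqrt{N\cdot N_i}$. The same bound holds for $i=1$, with $\varepsilon_0=1$.

*The remaining sessions.* The same argument bounds their expected regret by $\lesssim\sqrt{BN}+\varepsilon_IN$.

Add the three parts, using $I\le L$ and $\sqrt{AN}\le A^{1/3}N^{2/3}$. ∎

**Proof of Corollary 1.** Omit Algorithm 1. Let $\mathcal T$ consist of the $A$ functions that give the mean rating of one item, and let the $\psi(\pi)$ be the corresponding unit vectors. This linearization is exact. Theorem 2 and Lemma 5 use only bounded unbiased observations, so the proof above applies unchanged.

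The test in step 2 of Algorithm 2 is a linear program of polynomial size. Elimination works with $A$ explicit vectors. For such a set, a spanner with coefficients in $[-2,2]$ can be computed in polynomial time (Awerbuch and Kleinberg, 2008). ∎

## Appendix E. Proof of Theorem 4

### E.1 The cost of learning the users

For $c=1,2$, let class $c$ rate item $c$ with $1$ and all other items with $0$. Let $\beta$ be uniform, and put $\Delta=\frac18\min\{1,\sqrt{B/N}\}$. Each user independently favours a uniformly random one of these two classes. It gives that class weight $\frac12+\Delta$ and the other weight $\frac12-\Delta$.

The optimal policy earns $\frac12+\Delta+(\ell-1)$ per session. A policy whose first item is not that of the favoured class loses at least $2\Delta$.

Change the favoured class of one user. Even if all past classes are revealed, the relative entropy between the two laws of the past is at most
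$$\frac NB\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16\Delta^2N}{B}\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So in each session the first item is wrong with probability at least $1/4$. The average regret is at least $\frac1{16}\min\{N,\sqrt{BN}\}$.

### E.2 The cost of learning the classes

Here only one user ever arrives. In this subsection put
$$q=\ell-1,\qquad M=\Big\lfloor\frac A{\ell+1}\Big\rfloor,\qquad\nu=2^{-q},\qquad g=\frac{\nu}{8\ell},\qquad\gamma=\frac{g\nu}2,\qquad\tau=\frac{\gamma}{\ell4^\ell}.$$
We may assume $M^\ell\ge2/\tau$. Otherwise $A$ is bounded in terms of $\ell$, and Appendix E.1 already proves the theorem.

**The instances.** There are *survey items* $(i,j)\in[q]\times[M]$, where $i$ is the item's group. There are also *payoff items* $(\sigma,j)\in\{\pm1\}\times[M]$. Any remaining items are always rated $0$.

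Fix a *key* $\mathbf j=(j_1,\dots,j_\ell)\in[M]^\ell$. Call the survey items $(i,j_i)$ and the payoff items $(\pm1,j_\ell)$ *special*. Classes are pairs $(\omega,\xi)$ with $\omega\in\{\pm1\}^q$ and $\xi\in\{\pm1\}^q\cup\{0\}$. There are $4^q+2^q\le4^\ell$ of them. Write $\chi$ for the product of the coordinates of a vector.

- Survey item $(i,j)$ draws a sign $s$ with mean $\frac12(\omega_i+\xi_i\mathbf 1\{j=j_i\})$. Its rating is $\frac12$ if $s=-1$, and uniform on $\{0,1\}$ if $s=1$. The rating reveals $s$ and always has mean $\frac12$.
- Payoff item $(\sigma,j)$ has a Bernoulli rating with mean
$$\tfrac12+g\big(\sigma\chi(\omega)+\sigma\chi(\xi)\mathbf 1\{j=j_\ell\}-\nu/2\big)\in[\tfrac14,\tfrac34].$$

Under $P_0$, $\omega$ is uniform and $\xi=0$, so the key plays no role. Under $P'_{\mathbf j}$, $\omega$ and $\xi$ are independent and uniform on $\{\pm1\}^q$. Our instances are $P_0$ and $P_{\mathbf j}=(1-\varepsilon)P_0+\varepsilon P'_{\mathbf j}$, where $\varepsilon\le\tau$. Let $W_0(\pi)$ and $W_{\mathbf j}(\pi)$ be the expected total rating minus $\ell/2$ in these instances.

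Call a complete history *clean* if it uses one survey item from each group and then one payoff item. Its key is the tuple of indices $j$ that it uses. Let $\pi_{\mathbf j}$ play the special survey items, observe signs $s_1,\dots,s_q$, and then play $(\chi(s),j_\ell)$. Under this policy, $s_i\omega_i$ has mean $\frac12$ in every instance, and $s_i\xi_i$ has mean $\frac12$ under $P'_{\mathbf j}$. Independence across groups under $P_0$ and $P'_{\mathbf j}$ gives
$$W_0(\pi_{\mathbf j})=\gamma,\qquad W_{\mathbf j}(\pi_{\mathbf j})=\gamma+2\varepsilon\gamma.\tag{8}$$

**Unclean sessions are costly.** Let $u(\pi)$ be the $P_0$-probability that $\pi$ produces an unclean history. We claim that
$$W_0(\pi)\le\gamma\,(1-u(\pi)).\tag{9}$$
Only payoff items can contribute positively. A payoff item played after history $h$ contributes $g(\sigma\,\mathbb E[\chi(\omega)|h]-\nu/2)$.

If $h$ contains all $q$ groups, this is the last step and the session is clean. Then $\mathbb E[\chi(\omega)|h]=\nu\chi(s)$, so the contribution is at most $\gamma$.

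If $h$ misses group $i$, flip $\omega_i$. This flips $\chi(\omega)$, leaves the survey likelihoods unchanged, and changes each payoff log-likelihood by at most $8g$. Hence $|\mathbb E[\chi(\omega)|h]|\le\tanh(4g\ell)\le\nu/2$, and the contribution is nonpositive. This proves (9).

**Few histories are informative.** Call a history *revealing* for $\mathbf j$ if it is clean with key $\mathbf j$, or if it is unclean and uses a special item. We claim that
$$|P_{\mathbf j}p_h-P_0p_h|\le\varepsilon\,4^\ell\,P_0p_h\cdot\mathbf 1\{h\text{ is revealing for }\mathbf j\}.\tag{10}$$
The likelihood of a step under $(\omega,\xi)$ is at most $4$ times its likelihood under $(\omega,0)$. This proves (10) for revealing histories. The likelihood of a history with no special item does not depend on $\xi$.

For a clean history, the likelihood is a product of one factor affine in each $\xi_i$ and one factor affine in $\chi(\xi)$. Expand this product and average over $\xi$. Apart from the value at $\xi=0$, only the term $\xi_1\cdots\xi_q\,\chi(\xi)$ survives. Its coefficient vanishes unless all $\ell$ items are special. This proves (10).

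Let $\alpha_{\mathbf j}(\pi)$ and $u_{\mathbf j}(\pi)$ be the $P_0$-probabilities of a clean and of an unclean revealing history. Averaged over a uniform key, they are at most $M^{-\ell}$ and $\ell u(\pi)/M$, respectively. By (9), (10), $u_{\mathbf j}\le u$ and $\varepsilon\le\tau$,
$$W_{\mathbf j}(\pi)\le\gamma+\varepsilon\ell4^\ell\alpha_{\mathbf j}(\pi).\tag{11}$$
Also $P_{\mathbf j}p_h\ge\frac12P_0p_h$. Bounding relative entropy by the chi-square divergence, the laws of one session under $\pi$ satisfy
$$\mathrm{KL}(P_0\,\|\,P_{\mathbf j})\le2\varepsilon^216^\ell\big(\alpha_{\mathbf j}(\pi)+u_{\mathbf j}(\pi)\big).\tag{12}$$

**Change of measure.** Take
$$\varepsilon=c\,\min\big\{1,(M/N)^{1/3},(M^\ell/N)^{1/2}\big\},\qquad c=\frac{\tau}{2\cdot4^\ell\sqrt{\ell+1}}.$$
We show that some instance has expected regret at least $\gamma\varepsilon N$. Suppose $P_0$ does not. By (8) and (9), $\mathbb E_0\sum_nu(\pi_n)\le\varepsilon N$.

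By (12) and the chain rule, the relative entropy between the laws of the whole interaction, averaged over keys, is at most
$$2\varepsilon^216^\ell\Big(\frac N{M^\ell}+\frac{\ell\varepsilon N}M\Big)\le2\cdot16^\ell(c^2+\ell c^3)\le\frac{\tau^2}2.$$
Put $X_{\mathbf j}=N^{-1}\sum_n\alpha_{\mathbf j}(\pi_n)\in[0,1]$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{\mathbf j}X_{\mathbf j}$ over keys is at most $M^{-\ell}+\tau/2\le\tau$. By (8) and (11), some key therefore has expected regret at least
$$\varepsilon N\,(2\gamma-\ell4^\ell\tau)=\gamma\varepsilon N.$$

Since $M\ge A/(2\ell+2)$, this is at least $\min\{N,A^{1/3}N^{2/3},\sqrt{A^\ell N}\}$ times a positive constant depending only on $\ell$. Taking the larger of this bound and that of Appendix E.1 proves the theorem. ∎
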